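# A Short Proof of the Landscape Theorem for Least Mean Square Error Reconstruction in One Linear Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We give a short proof of Xu's description of the Least Mean Square Error Reconstruction (LMSER) landscape, for one layer of $k$ linear units with $n>k$ inputs and a nonsingular input covariance. Up to an orthogonal transformation of the units, the nonzero weight vectors at a critical point are orthonormal eigenvectors of the covariance. If the $k$-th eigenvalue exceeds the next, the only local minima are the orthonormal bases of the principal subspace. These minima are global, and every other nonzero critical point is a saddle. One trace identity finds the critical points, and one perturbation, estimated by Bessel's inequality, leads downhill from all the nonoptimal ones. No singular value decomposition, Hessian formula or previous knowledge of the global minimum is needed.*

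**Keywords**—Least MSE reconstruction, Principal subspace, Linear autoencoder, Critical points, Saddle points.

## 1. INTRODUCTION

The link between linear neural nets and Principal Component Analysis goes back to Oja's rule for one unit (Oja, 1982) and its extension to several units (Oja, 1989). Baldi and Hornik (1989) described the error landscape of a linear autoencoder with independent encoding and decoding weights. Xu (1993) used a single weight matrix in both directions and derived the LMSER rule as gradient descent on the reconstruction error. His main result, Theorems 2 and 3 of that paper, lists the critical points of one linear layer and states that only those representing the principal subspace are minima.

The same function has been studied in other fields. Yang (1995) obtained this description of the landscape as the basis of a subspace tracking algorithm. In electronic structure theory the function is, up to constants, the orbital minimization functional, and Lu and Thicke (2017) proved that all its local minima are global. Ryu, Zhou, and Wornell (2025) gave a simple determination of the global minima, using the residual form in eqn (1) below and a singular value decomposition. For local minima they refer to Lu and Thicke.

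There are two reasons to return to the proof. First, the original argument has a gap. It concludes that the right singular vectors of the weight matrix are eigenvectors of the covariance before it has used the critical point equation, and this conclusion is false for a general matrix. Second, the simplest complete proof known to us, that of Lu and Thicke, still has several stages. It rotates the weight vectors to make them orthogonal, finds their lengths, and shows that their span is invariant. It then states the full second-order expansion in all the weights, leaving that calculation to the reader. Finally, it treats a zero weight vector and a wrongly chosen eigenvector as separate cases, taking the description of the global minima from earlier work.

Here a trace identity replaces the rotation and the computation of lengths. The larger saving comes afterwards, from working with the *columns* of the weight matrix in an eigenbasis, that is, with the responses of the layer to the eigenvectors. At a nonoptimal critical point one of the first $k$ columns is zero, so these columns miss a direction of $\mathbb R^k$. Moving the zero column in that direction lowers the error. This two-line estimate replaces the second-order expansion and both cases. It also identifies the global minima and gives negative curvature of at least the size of the eigenvalue gap.

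Section 2 fixes the notation. Sections 3.1 and 3.2 contain the whole proof, which uses only elementary linear algebra and calculus. Section 3.3 gives a consequence for the averaged learning equation and some remarks on related work.

## 2. THE ONE LAYER NET AND ITS RECONSTRUCTION ERROR

Throughout, $1\le k<n$, and the input $x\in\mathbb R^n$ has mean zero and a positive definite covariance matrix $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. An *eigenbasis* is an orthogonal matrix $\Phi=[\phi_1,\dots,\phi_n]$ with $\Sigma\phi_i=\lambda_i\phi_i$. The superscript $t$ denotes transposition, and matrices carry the Frobenius norm. Our $k$ and $n$ are Xu's $n_1$ and $n_0$.

A layer with $k\times n$ weight matrix $W$ reconstructs $x$ as $W^tWx$. Its error is

$$
J(W)=\tfrac12E\|x-W^tWx\|^2=\tfrac12\operatorname{tr}(\Sigma Q^2),\qquad Q=I-W^tW. \tag{1}
$$

Since $dJ=\frac12\operatorname{tr}[(\Sigma Q+Q\Sigma)\,dQ]$ and $dQ=-dW^t\,W-W^t\,dW$, gradient descent with time constant $\tau>0$ reads

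$$
\tau\dot W=-\nabla J(W)=W\Sigma Q+WQ\Sigma . \tag{2}
$$

This is the averaged LMSER rule, eqn (10b) of Xu (1993).

Given an eigenbasis, let $c_i=W\phi_i\in\mathbb R^k$ be the columns of $W\Phi$. The entries of $\Phi^tQ\Phi$ are $\delta_{ij}-c_i^tc_j$. Hence, for every $W$ and every eigenbasis,

$$
2J(W)=\sum_i\lambda_i\,(1-\|c_i\|^2)^2+\sum_{i<j}(\lambda_i+\lambda_j)\,(c_i^tc_j)^2 . \tag{3}
$$

## 3. MATHEMATICAL ANALYSIS OF THE LANDSCAPE

### 3.1. The Critical Points: One Trace Identity

We begin with Xu's Theorem 2. The point of the proof is that the two terms in eqn (2) cannot cancel each other.

**THEOREM 1.** *Assume $k<n$ and $\Sigma$ is positive definite. Then $W$ is a critical point of $J$ if and only if, for some eigenbasis $\Phi$, the nonzero vectors among $c_1,\dots,c_n$ are orthonormal. Equivalently,*

$$
W=R\,[D_1\,|\,0]\,P\,\Phi^t, \tag{4}
$$

*where $R$ is a $k\times k$ orthogonal matrix, $D_1$ is a $k\times k$ diagonal matrix with entries in $\{+1,-1,0\}$, and $P$ is an $n\times n$ permutation matrix.*

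*Proof.* Because $Q$ commutes with $W^tW$, the two terms in eqn (2) have the same inner product with $WQ$:

$$
\operatorname{tr}\big[W\Sigma Q\,(WQ)^t\big]=\operatorname{tr}\big[\Sigma\,QW^tWQ\big]=\operatorname{tr}\big[WQ\,\Sigma\,(WQ)^t\big]. \tag{5}
$$

At a critical point the terms sum to zero, so this common value is zero. As $\Sigma$ is positive definite, $WQ=0$, and eqn (2) then gives $W\Sigma Q=0$. Multiplying both equations on the left by $W^t$, we obtain

$$
Q=Q^2,\qquad \Sigma Q=Q\Sigma Q .
$$

The last matrix is symmetric, so $\Sigma Q=Q\Sigma$. Thus $Q$ is an orthogonal projection commuting with $\Sigma$, and some eigenbasis $\Phi$ diagonalizes it. The Gram matrix $(c_i^tc_j)=I-\Phi^tQ\Phi$ is then diagonal with entries $0$ and $1$, as required.

Conversely, if the Gram matrix has this form, then $Q$ commutes with $\Sigma$ and $WQ\phi_i=(1-\|c_i\|^2)c_i=0$ for all $i$. So $W\Sigma Q=WQ\Sigma=0$.

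Finally, eqn (4) says that the nonzero columns of $W\Phi$ are, up to sign, distinct columns of an orthogonal matrix. This holds exactly when they are orthonormal. Q.E.D.

### 3.2. Minima and Saddles: One Perturbation

We turn to Xu's Theorem 3, which assumes $\lambda_k>\lambda_{k+1}$. The principal subspace $\operatorname{span}(\phi_1,\dots,\phi_k)$ is then independent of the eigenbasis. So is the set

$$
\mathcal M=\{R\,[\phi_1,\dots,\phi_k]^t:\ R\in\mathbb R^{k\times k},\ R^tR=I\}
$$

of matrices whose rows form an orthonormal basis of that subspace.

**THEOREM 2.** *Assume $k<n$, $\Sigma$ is positive definite, and $g=\lambda_k-\lambda_{k+1}>0$.*

*(a) At every critical point outside $\mathcal M$, the second derivative of $J$ in some unit direction is at most $-g$.*

*(b) The local minima of $J$ are exactly the points of $\mathcal M$. They are all global, with $J_{\min}=\frac12\sum_{i>k}\lambda_i$.*

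*(c) Every nonzero critical point outside $\mathcal M$ is a saddle, with directions of both negative and positive curvature. The point $W=0$ is a strict local maximum.*

*Proof.* (a) Let $W\notin\mathcal M$ be critical, and take the eigenbasis given by Theorem 1. If $c_1,\dots,c_k$ were all nonzero, they would form an orthonormal basis of $\mathbb R^k$, the other columns would vanish, and $W$ would lie in $\mathcal M$. So $c_m=0$ for some $m\le k$. Consequently there is a unit vector $a\in\mathbb R^k$ orthogonal to all of $c_1,\dots,c_k$.

Adding $\epsilon a\phi_m^t$ to $W$ changes $c_m$ from $0$ to $\epsilon a$ and leaves the other columns fixed. By eqn (3),

$$
\begin{aligned}
2J(W+\epsilon a\phi_m^t)-2J(W)
&=\lambda_m(\epsilon^4-2\epsilon^2)+\epsilon^2\sum_{j>k}(\lambda_m+\lambda_j)(a^tc_j)^2\\
&\le\lambda_m\epsilon^4-(\lambda_m-\lambda_{k+1})\,\epsilon^2 .
\end{aligned} \tag{6}
$$

The last step is Bessel's inequality $\sum_j(a^tc_j)^2\le1$, which applies because the nonzero $c_j$ are orthonormal. Since $\lambda_m-\lambda_{k+1}\ge g$, this proves (a).

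(b) The first sum in eqn (3) tends to infinity with $\|W\|$, so $J$ attains a global minimum. By (a), every local minimum, including this one, lies in $\mathcal M$. On $\mathcal M$, eqn (3) gives the constant value $2J=\sum_{i>k}\lambda_i$. Hence every point of $\mathcal M$ is a global minimum.

(c) At a critical point, eqn (3) gives

$$
2J(sW)-2J(W)=(1-s^2)^2\sum_{i:\,c_i\ne0}\lambda_i .
$$

If $W\neq0$, this has a positive second derivative at $s=1$, and (a) supplies the negative direction. Near the origin, eqn (3) gives $2J(W)-2J(0)=-2\sum_i\lambda_i\|c_i\|^2+O(\|W\|^4)$, which is negative for small $W\ne0$. Q.E.D.

These statements make two points in the original wording precise. First, when eigenvalues repeat, the eigenbasis in eqn (4) must be allowed to depend on $W$. For $\Sigma=\operatorname{diag}[2,1,1]$ and $k=1$, every $W=[0,\cos\theta,\sin\theta]$ is critical, whereas a fixed eigenbasis yields only finitely many points. Second, Xu calls a critical point a saddle whenever $J$ can be decreased from it. In that sense part (a) proves his assertion at the origin too. That the origin is actually a local maximum was noted by Lu and Thicke (2017).

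### 3.3. By-Products: Convergence of the Averaged Rule

The proof of the landscape theorem is now complete. Xu used the theorem to argue informally that learning converges to $\mathcal M$. For the averaged equation, this follows from Theorem 2 by a standard application of two general results:

- A bounded forward trajectory of the gradient flow of a real analytic function on $\mathbb R^N$ converges to a critical point (Łojasiewicz, 1984).
- Let $T:\mathbb R^N\to\mathbb R^N$ be $C^1$ with everywhere invertible Jacobian. The points whose iterates converge to a fixed point at which the Jacobian has an eigenvalue of modulus greater than $1$ form a set of measure zero (Lee et al., 2019, Theorem 2).

**COROLLARY.** *Under the assumptions of Theorem 2, the set $\mathcal M$ is Lyapunov stable for eqn (2), and for almost every initial $W$ the solution converges to a point of $\mathcal M$.*

*Proof.* The polynomial $J$ is nonincreasing along solutions and has compact sublevel sets. Thus every solution exists for all positive time, is bounded, and converges to a critical point. Every neighborhood of $\mathcal M$ contains a forward invariant neighborhood $\{J<J_{\min}+\eta\}$ for some $\eta>0$, which gives stability.

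The time-one map of the flow is smooth. Its Jacobian is invertible, being a fundamental matrix of the linearized equation. At a critical point outside $\mathcal M$, this Jacobian is $\exp(-\nabla^2J/\tau)$, and by Theorem 2(a) it has an eigenvalue at least $e^{g/\tau}>1$. So the initial values attracted to such points have measure zero. Q.E.D.

The corollary makes no assertion about the stochastic, sample-by-sample rule. We close with some remarks.

1. *Sources of the ideas.* The test direction $WQ$ in eqn (5) is the negative gradient of $\frac14\|I-WW^t\|^2$. Such measures of the departure from orthonormality are familiar from the Lyapunov analysis of subspace rules (Plumbley, 1995). Perturbing toward a missing eigenvector is also an old device, used by Baldi and Hornik (1989), Xu (1993), and Lu and Thicke (2017). What shortens the argument here is the choice of $a$ by a dimension count, together with eqn (3) and Bessel's inequality.

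2. *No eigenvalue gap.* Lu and Thicke show that local minima are global even when $\lambda_k=\lambda_{k+1}$. The same perturbation gives this. At a critical point, let $m$ be the least index with $c_m=0$. If the $c_j$ with $\lambda_j\ge\lambda_m$ do not span $\mathbb R^k$, take a unit vector $a$ orthogonal to them. The sum in eqn (6) then runs over the $j$ with $\lambda_j<\lambda_m$ and is less than $2\lambda_m$, so $J$ decreases for small $\epsilon\neq0$. If they do span, there are $k$ nonzero columns, all with $\lambda_j\ge\lambda_m$, while all zero columns have $\lambda_j\le\lambda_m$. Then $2J=\sum_{i>k}\lambda_i$. All local minima therefore have the same value, and since the minimum is attained, they are global.

3. *The Oja subspace rule.* Its averaged direction is $W\Sigma Q$. By eqn (5), $W\Sigma Q=0$ already forces $WQ=0$. So for positive definite $\Sigma$, the averaged Oja and LMSER rules have the same equilibria.

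4. *Singular covariance.* Nonsingularity cannot be dropped. For $\Sigma=\operatorname{diag}[1,0]$ and $W=[u,v]$ we have $2J=1+u^2(u^2+v^2-2)$, so each $[0,v]$ with $v^2>2$ is a local minimum that is not global. Minima of this kind are described by Golikov, Gusev, and Yarotsky (2026).

## 4. CONCLUSIONS

For a linear layer with fewer units than inputs, a nonsingular covariance and a gap after the $k$-th eigenvalue, the LMSER landscape theorem rests on two short computations. The identity in eqn (5) shows that at a critical point the reconstruction map is an orthogonal projection commuting with the covariance. The estimate in eqn (6) shows that if this projection omits one of the first $k$ eigenvectors, a change in a single column lowers the error. Since the error attains its minimum, the remaining critical points are exactly the global minima.
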